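# Zero-Leakage Secrecy Rate Regions for Classes of Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study confidential broadcasting when an external eavesdropper must learn exactly nothing. Her observation has to be independent of the messages at every block length, while the receivers may err with vanishing probability. We call the eavesdropper simplicial if the convex hull of the rows of her transition matrix is a simplex, as it is whenever her output is binary. We first determine the capacity region for any number of deterministic receivers and a simplicial eavesdropper. For one such receiver, the capacity is the logarithm of the value of a linear program. This program gives an upper bound for every finite channel. It is also tight for a non-simplicial family that includes a pentagon channel of capacity ½ log 5. We then turn to two degraded receivers. Against any eavesdropper of rank ρ, zero leakage costs each of them at most log ρ. We find the exact region for two classes with a simplicial eavesdropper in which both receivers observe part of the input without noise. Finally, the Gaussian region collapses to the origin. If the eavesdropper keeps only the sign of her observation, then, as the receivers' noise vanishes, zero leakage is equivalent to an explicit power loss of at most a factor of four. The region for general noisy receivers remains open.

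## I. Introduction

Shannon [1] called a system perfectly secret when the intercepted signal is independent of the message. Wyner [2] and Csiszár and Körner [3] obtained secrecy from channel noise by asking only that the leakage per channel use tend to zero.

Bagherikaram, Motahari and Khandani [4] considered two receivers and an external eavesdropper. For a degraded channel $X\to Y_1\to Y_2\to Z$, they showed that the secrecy capacity region $\mathcal C$ is the closed convex hull of the pairs satisfying

$$R_1\le I(X;Y_1|U)-I(X;Z|U),\qquad R_2\le I(U;Y_2)-I(U;Z).\tag{1}$$

Ekrem and Ulukus [5] obtained this region independently. For two deterministic receivers, Benammar and Piantanida [6] found the region $\sum_{j\in S}R_j\le H(Y_S|Z)$, $S\subseteq\{1,2\}$. The model in [4] first states perfect secrecy as $I(W_1,W_2;Z^n)=0$, and then defines achievability with Wyner's relaxation. We ask what remains of the region if the equality is kept.

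Exact independence is familiar from coset coding [7] and from perfect privacy [8], [9], where an auxiliary variable is made independent of a single protected observation. Perfect privacy yields codes that hide each letter separately. Zero-error secrecy for non-stochastic channels is studied in [10]. We know of no earlier determination of the regions considered here.

Our results are as follows.

- For deterministic receivers and a simplicial eavesdropper, we find the zero-leakage region (Theorem 1).
- A linear program bounds the single-receiver capacity of every finite channel. It is tight in the setting of Theorem 1 and for a family built from quadratic residues (Theorem 2).
- If $Y_2\to Z$ has positive transition probabilities, an optimal weighted sum rate of (1), with positive weights, survives zero leakage only when it is attained with $I(X;Z)=0$ (Theorem 3).
- For degraded receivers, we give an inner bound against every eavesdropper with a finite alphabet, and the exact region for two classes (Theorems 4 and 5).
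- For Gaussian receivers and a sign-quantizing eavesdropper, we find the region in the limit of small receiver noise (Theorem 6).

Several ideas come from elsewhere. Turning an approximate output distribution into an exact one by a small mixture comes from work on exact common information [11], [12]. Yu and Tan [12] showed that this leads to divergences of order infinity. The related information measures are maximal leakage [13] and Csiszár's information of order infinity [14]. Our binning follows the viewpoint of [15]. Knill, Laflamme and Viola [16] used Tverberg's theorem [17] to equalize expectations in quantum codes. The pentagon example is a Fourier dual of Shannon's zero-error code [18] and of Lovász's bound [19].

Section II gives the model and four lemmas. Sections III, IV and V treat general, degraded and Gaussian broadcast channels with confidential messages (BCCs). Section VI concludes.

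## II. Preliminaries

Logarithms are natural, and alphabets are finite except in Section V. A memoryless channel has input $X$, legitimate outputs $Y_1,\dots,Y_m$, and an eavesdropper output $Z$ with transition matrix $K(z|x)$. The messages $W=(W_1,\dots,W_m)$ are independent and uniform. An encoder is any conditional distribution $P(x^n|w)$, and receiver $j$ estimates $W_j$ from $Y_j^n$.

**Definition 1.** A code has *zero leakage* if $I(W;Z^n)=0$. The region $\mathcal C_0$ is the closure of the set of rates of zero-leakage codes whose average error probability tends to zero. For one receiver, the largest such rate is denoted by $C_0$.

Let $\mathcal F$ be the linear span of the functions $x\mapsto K(z|x)$, and let $\rho=\dim\mathcal F$. The space $\mathcal F$ contains the constants.

**Lemma 1.** A code has zero leakage if and only if $E[\prod_i f_i(X_i)\mid W=w]$ does not depend on $w$, for all $f_1,\dots,f_n\in\mathcal F$. Hence $\mathcal C_0$ depends on $K$ only through $\mathcal F$.

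*Proof.* When the $f_i$ are columns of $K$, these expectations are the probabilities $P(z^n|w)$. The general case follows by multilinearity. ∎

**Definition 2.** The eavesdropper is *simplicial* if the convex hull of the rows of $K$ is a simplex. The barycentric coordinates of the rows then form the *sharpened channel* $K^*$, whose outputs are the vertices of the simplex.

The matrices $K$ and $K^*$ have the same column space, so we may replace $K$ by $K^*$. Every vertex is a row. Thus every output $z$ of $K^*$ has an *anchor*, an input $x_z$ with $K^*(z|x_z)=1$. The eavesdropper is simplicial if her output is binary, if $|\mathcal X|\le3$, or if her distinct rows are linearly independent.

For a simplicial eavesdropper, an input distribution $p$, and a function $G$ of $X$, define

$$\Gamma_G(p)=\min_T\big[H(G|\tilde Z)+D(T\|K^*|p)\big].\tag{2}$$

Here $\tilde Z$ is the output of a channel $T(z|x)$ that vanishes wherever $K^*$ does. These channels form a compact set, so $\Gamma_G$ is continuous. Define also

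$$J(p)=\inf_{Q>0}\sum_xp(x)\log\max_z\frac{K^*(z|x)}{Q(z)}=\max_T\big[I(X;\tilde Z)-D(T\|K^*|p)\big].\tag{3}$$

For the second equality, write the sum as $\max_T E\log[K^*(\tilde Z|X)/Q(\tilde Z)]$. This expectation is linear in $T$ and convex in the distribution $Q$, so the minimax theorem applies.

**Lemma 2.** Consider a zero-leakage code with time-averaged input distribution $\bar p$. Pass $X^n$ through any memoryless channel $T$ with the output alphabet of $K$, obtaining $\tilde Z^n$. Then

$$I(W;\tilde Z^n)\le nD(T\|K|\bar p).\tag{4}$$

For a simplicial eavesdropper and any function $G$ of $X$,

$$I(W;G^n)\le n\Gamma_G(\bar p).\tag{5}$$

*Proof.* The distribution $P_{Z^n|W}$ does not depend on $W$. Hence $I(W;\tilde Z^n)\le E\,D(P_{\tilde Z^n|W}\|P_{Z^n|W})$, and data processing gives (4). For (5), apply (4) to $K^*$ and use

$$I(W;G^n)\le I(W;\tilde Z^n)+H(G^n|\tilde Z^n)\le I(W;\tilde Z^n)+nH(G|\tilde Z).\qquad∎$$

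**Lemma 3.** Let the eavesdropper be simplicial. Let $\mu_w$ be nonnegative measures on $\mathcal X^n$, let $\nu_w$ be their images under $K^{*n}$, and suppose that

$$L=\sum_{z^n}\max_w\nu_w(z^n)>0.$$

Then there is a zero-leakage encoder equal to $\mu_w/L$ plus a nonnegative measure on words of anchors.

*Proof.* Put $Q=\max_w\nu_w/L$. Add the mass $Q(z^n)-\nu_w(z^n)/L\ge0$ to the anchor word of each $z^n$. The output measure is then $Q$ for every $w$. In particular, the total input mass is one. ∎

**Lemma 4.** If $\Sigma$ is a sum of independent variables in $[0,b]$, then

$$\Pr\{\Sigma>(1+1/n)E\Sigma+n^3b\}\le e^{-n^2}.$$

*Proof.* Assume $b>0$ and put $\epsilon=1/n$. Convexity gives $Ee^{\epsilon\Sigma/b}\le\exp((e^\epsilon-1)E\Sigma/b)$. Now use $e^\epsilon-1\le\epsilon+\epsilon^2$ and Markov's inequality. ∎

## III. General BCCs

In this section no order is assumed among the terminals.

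**Theorem 1.** Suppose that $Y_1,\dots,Y_m$ are functions of $X$ and that the eavesdropper is simplicial. Then $\mathcal C_0$ is the set of nonnegative rates for which some $p$ satisfies

$$\sum_{j\in S}R_j\le\Gamma_{Y_S}(p)\qquad\text{for all nonempty }S\subseteq\{1,\dots,m\}.\tag{6}$$

**Remark 1.** There are two losses relative to the bounds $H(Y_S|Z)$ of [6]. The eavesdropper's channel is replaced by $K^*$. In addition, her atypical noise patterns, represented by $T$, must also be protected against.

*Proof.*

*Achievability:* Omit the receivers of rate zero and reduce the other rates slightly, so that (6) is strict. Put $M_j=\lceil e^{nR_j}\rceil$. Let $X^n$ be uniform on a type class whose type tends to $p$, and let $Z^n$ be its output under $K^*$. For a discrete variable $A$, write

$$\gamma(A)=\sum_{z^n}\max_a\Pr\{A=a,Z^n=z^n\}.$$

1) *Codebook Generation:* We choose bin indices $B_j=b_j(Y_j^n)\in\{1,\dots,M_j\}$ in the order $j=1,\dots,m$. We require

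$$M_j\gamma(A,B_j)\le(1+1/n)\gamma(A)+n^3M_j\gamma(A,Y_j^n)\tag{7}$$

for every $A=(B_1,\dots,B_{j-1},Y_S^n)$ with $S\subseteq\{j+1,\dots,m\}$.

To find $b_j$, draw its values independently and uniformly. For fixed $a,z^n,w_j$, apply Lemma 4 to

$$\sum_{y^n}\Pr\{A=a,Y_j^n=y^n,Z^n=z^n\}\,\mathbf 1\{b_j(y^n)=w_j\},$$

with $b$ equal to the largest coefficient. There are only exponentially many such sums, so some $b_j$ satisfies all the bounds. Maximizing over $a,w_j$ and summing over $z^n$ gives (7).

2) *Encoding:* Apply Lemma 3 to the measures

$$\mu_w(x^n)=\Big(\prod_jM_j\Big)\Pr\{X^n=x^n,\ (B_1,\dots,B_m)=w\}.$$

3) *Decoding:* Receiver $j$ declares $b_j(y_j^n)$.

4) *Error Probability Analysis:* Decoding is correct on the support of $\mu_w$, and the average mass of $\mu_w$ is one. The error probability is therefore at most $1-1/L$. Applying (7) for $j=m,\dots,1$ gives

$$L=\Big(\prod_jM_j\Big)\gamma(B_1,\dots,B_m)\le(1+1/n)^m\sum_Sn^{3|S|}\Big(\prod_{j\in S}M_j\Big)\gamma(Y_S^n).$$

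The empty set contributes one to the sum.

For nonempty $S$, we use the method of types [20]. The probability that $Z^n$ has conditional type $T$ given $X^n$ is at most $e^{-nD(T\|K^*|p)+o(n)}$. Given this event and $Z^n$, the sequence $Y_S^n$ is uniform on a set of size $e^{nH(Y_S|\tilde Z)+o(n)}$. There are polynomially many types, so

$$\gamma(Y_S^n)\le e^{-n\Gamma_{Y_S}(p)+o(n)}.$$

Thus $L\le1+o(1)$.

5) *Equivocation Calculation:* The leakage is zero by Lemmas 1 and 3.

*Converse:* Fano's inequality and (5) give $\sum_{j\in S}R_j\le\Gamma_{Y_S}(\bar p)+o(1)$ for every $S$, with the same $\bar p$. Pass to a subsequence along which $\bar p$ converges. ∎

Now consider one receiver with channel $P(y|x)$. Define

$$\vartheta=\max\sum_y\sum_xr_y(x)P(y|x),\tag{8}$$

where the $r_y$ are input distributions that all induce the same distribution on $Z$.

**Theorem 2.** For every finite channel, a zero-leakage code with $M$ messages is decoded correctly with probability at most $\vartheta^n/M$. Hence $C_0\le\log\vartheta$. Equality holds in the following cases.

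(a) The receiver is deterministic and the eavesdropper is simplicial.

(b) The input alphabet is $\mathbb Z_q$ for a prime $q\equiv1\pmod4$, with $Y=X$ and $Z=X+N$. The independent noise has distribution

$$\Pr\{N=t\}=\frac{1+\eta s(t)}q,\qquad s(t)=\sum_{a\in\mathcal A}\cos\frac{2\pi at}q,\qquad0<\eta\le\frac2{1+\sqrt q},$$

where $\mathcal A$ is the set of nonzero squares. In this case $C_0=\frac12\log q$.

**Remark 2.** Let $Y=X\in\{0,1,2,3\}$, and let $Z$ be binary with $\Pr\{Z=1|x\}=\frac12+\eta(x-\frac32)$, where $0<\eta\le\frac13$. Then $K^*(1|x)=x/3$, and

$$\vartheta=\max_Q\sum_x\min_{z:K^*(z|x)>0}\frac{Q(z)}{K^*(z|x)}=\frac52.$$

Thus $C_0=\log\frac52$ however small $\eta$ is. The usual secrecy capacity tends to $\log4$ as $\eta\to0$.

**Remark 3.** For $q=5$, the rows in case (b) form a regular pentagon. Its zero-leakage capacity equals the zero-error capacity of the five-cycle [19], although we do not require zero error.

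*Proof.*

*Converse:* Add to (8) a distribution $r_0$ with the common output. For each $y$, introduce a multiplier $f_y\in\mathcal F$ for the constraint that $r_y-r_0$ annihilates $\mathcal F$. Linear programming duality gives

$$\vartheta=\min\Big\{\max_x\sum_yf_y(x):\ f_y\in\mathcal F,\ f_y(x)\ge P(y|x)\Big\}.\tag{9}$$

For optimal $f_y$,

$$P(y^n|w)\le E\Big[\prod_if_{y_i}(X_i)\,\Big|\,W=w\Big].$$

The right side does not depend on $w$, by Lemma 1, and its sum over $y^n$ is at most $\vartheta^n$. Summing over the decoding sets proves the bound.

*Achievability in case (a):* Take optimal $r_y$ in (8), with common output $Q$ under $K^*$. Put $p(x)=r_{y(x)}(x)/\vartheta$, which is a probability distribution. Under $p$ and $K^*$, we have $P_{YZ}(y,z)\le Q(z)/\vartheta$. For every $T$, data processing gives

$$H(Y|\tilde Z)+D(T\|K^*|p)\ge E\log\frac{P_{\tilde Z}(\tilde Z)}{P_{YZ}(Y,\tilde Z)}\ge\log\vartheta+D(P_{\tilde Z}\|Q).$$

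Theorem 1 now gives $C_0\ge\log\vartheta$.

*Case (b):* Here $\mathcal F$ consists of the real functions with Fourier support in $\mathcal A\cup\{0\}$. Fix a nonsquare $d$. To send $w\in\mathbb Z_q$, choose $(X_1,X_2)$ uniformly subject to $X_1+dX_2=w$. The expectation of $e^{2\pi i(aX_1+bX_2)/q}$ vanishes unless $b=da$. For $a,b\in\mathcal A\cup\{0\}$, this forces $a=b=0$. The code therefore has zero leakage and rate $\frac12\log q$.

The quadratic Gauss sum gives $s(t)=(-1\pm\sqrt q)/2$ for $t\ne0$, while $s(0)=(q-1)/2$. Hence

$$f_y(x)=\frac1{\sqrt q}\Big(1+\frac{2s(x-y)}{1+\sqrt q}\Big)$$

is nonnegative and equals one at $x=y$. Since $\sum_yf_y=\sqrt q$, formula (9) gives $\vartheta\le\sqrt q$. ∎

## IV. Zero-Leakage Regions of Degraded BCCs

In this section $X\to Y_1\to Y_2$ is a Markov chain. We first compare $\mathcal C_0$ with the region (1).

**Theorem 3.** Suppose that $X\to Y_1\to Y_2\to Z$ and that $P(z|y_2)>0$ for all $y_2,z$. Fix $\lambda_1,\lambda_2>0$. The maxima of $\lambda_1R_1+\lambda_2R_2$ over $\mathcal C_0$ and $\mathcal C$ coincide if and only if the latter is attained in (1) by a distribution with $I(X;Z)=0$.

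**Remark 4.** Under these assumptions, if the rows of $K$ are distinct and $\mathcal C\ne\{(0,0)\}$, the loss is strict for all positive weights.

*Proof.* If $I(X;Z)=0$, an ordinary superposition code on the support of $X$ leaks nothing.

Conversely, choose $\eta>0$ so small that

$$P'(z|y_2)=\frac{P(z|y_2)-\eta/|\mathcal Z|}{1-\eta}$$

is a channel, and call its output $Z'$. This eavesdropper is degraded and has the same space $\mathcal F$. By Lemma 1 and [4], [5], $\mathcal C_0$ lies in the region (1) for $Z'$.

Replacing $Z'$ by an independent uniform symbol with probability $\eta$ produces $Z$. Hence $I(U;Z)\le(1-\eta)I(U;Z')$, and likewise for $I(X;Z|U)$. Let $F$ and $F'$ be the weighted sums of the bounds (1) for $Z$ and $Z'$. Then

$$F'\le F-\frac\eta{1-\eta}\big[\lambda_1I(X;Z|U)+\lambda_2I(U;Z)\big].$$

By the support lemma [20], $F'$ has a maximizer. If the two maxima in the theorem coincide, this distribution also maximizes $F$ and makes both terms in the bracket zero. It therefore has $I(X;Z)=0$. ∎

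The next inner bound needs no assumption on the eavesdropper. Let $h$ be the binary entropy. Put $h_\rho(t)=h(t)+t\log(\rho-1)$ for $0\le t<1-1/\rho$, and $h_\rho(t)=\log\rho$ otherwise.

**Theorem 4.** Let $U\to V\to X$, and write $p_v$ for the distribution of $X$ given $V=v$. Let $r_v$ be input distributions that all induce the same distribution on $Z$. Put

$$\beta=1-\sum_vP(v)\Big(\sum_x\sqrt{p_v(x)r_v(x)}\Big)^2.$$

Then $\mathcal C_0$ contains the pair

$$R_1=[I(V;Y_1|U)-h_\rho(2\beta)]^+,\qquad R_2=[I(U;Y_2)-h_\rho(2\beta)]^+.$$

**Remark 5.** With $V=X$, each receiver loses at most $\log\rho$ relative to the capacity region without an eavesdropper.

**Remark 6.** With $p_v=r_v$, we recover letter-by-letter perfect privacy. Consider an optimal scheme of that kind for one receiver. Suppose that, for some $v$ of positive probability and some $x,x'$ in the support of $r_v$,

$$\sum_y[P(y|x)-P(y|x')]\log\frac{P(y|v)}{P(y)}\ne0.$$

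Moving mass $\epsilon$ between $x$ and $x'$ in the favourable direction increases $I(V;Y)$ linearly in $\epsilon$. It costs only $h_\rho(2\beta)=O(\epsilon^2\log(1/\epsilon))$. In this case, hiding each letter separately is strictly suboptimal.

*Proof.* We use Tverberg's theorem [17]: any $(k-1)\Delta+1$ points of $\mathbb R^{\Delta-1}$, with repetitions allowed, can be split into $k$ parts whose convex hulls share a point. In particular, $M$ points admit such a partition into $\lceil M/\Delta\rceil$ parts.

1) *Codebook Generation:* Take a constant-composition superposition code [20] for the channel from $V$, with rates arbitrarily close to $I(V;Y_1|U)$ and $I(U;Y_2)$. Receiver 1 decodes both indices. Discarding bad clouds, and then bad satellites in each remaining cloud, makes the maximal error probability vanish without loss of rate.

We next assign an input distribution to each codeword $v^n$. In $\mathbb R^{\mathcal X}$, write

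$$\sqrt{p_v}=c_v\sqrt{r_v}+e_v,\qquad e_v\perp\sqrt{r_v},\qquad\|e_v\|^2=1-c_v^2.$$

Expand $\psi=\bigotimes_i\sqrt{p_{v_i}}=\sum_I\psi_I$, where $\psi_I$ has the factor $e_{v_i}$ exactly at the positions $i\in I$. These terms are orthogonal. Their squared norms are the probabilities of a random set $I$ with independent memberships and expected size $n\beta+o(n)$.

Fix $\delta>0$. Keep the terms with $|I|\le n(\beta+\delta)$, and normalize their sum to a unit vector $\hat\psi$. Chebyshev's inequality gives $\|\hat\psi-\psi\|\to0$, uniformly over the codewords. The distribution assigned to $v^n$ is $\hat\psi(x^n)^2$.

Choose a basis $1,f_1,\dots,f_{\rho-1}$ of $\mathcal F$ such that every $f_j$ has mean zero under every $r_v$. This is possible because the $r_v$ agree on $\mathcal F$. Under $\hat\psi^2$,

$$E\prod_{i\in A}f_{j_i}(X_i)=0\qquad\text{if }|A|>2n(\beta+\delta).$$

Indeed, for each retained pair $I,I'$ there is a position in $A\setminus(I\cup I')$. That position contributes the factor $\sum_xr_{v_i}(x)f_{j_i}(x)=0$.

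The number of remaining moments is

$$\Delta=\sum_{k\le2n(\beta+\delta)}\binom nk(\rho-1)^k\le e^{nh_\rho(2\beta+2\delta)}.$$

The empty moment equals one, so each codeword defines a point of $\mathbb R^{\Delta-1}$.

Apply Tverberg's theorem to the satellites of each cloud $c$. Label the parts by $w_1$, and call their common point $t_c$. Then apply the theorem to the points $t_c$. Label these parts by $w_2$, and call their common point $t$. Each step reduces a rate by at most $\frac1n\log\Delta$.

2) *Encoding:* Choose a cloud $c$ in part $w_2$, with weights whose barycenter is $t$. Choose a satellite in part $w_1$ of this cloud, with weights whose barycenter is $t_c$. Draw $X^n$ from the distribution assigned to that satellite.

3) *Decoding:* Each receiver uses the original decoder and reports the label of the decoded part.

4) *Error Probability Analysis:* We have $\sum|\hat\psi^2-\psi^2|\le2\|\hat\psi-\psi\|\to0$. The maximal error probability therefore still vanishes.

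5) *Equivocation Calculation:* The moment vector is $t$ for every pair of messages, so Lemma 1 gives zero leakage. Finally, let $\delta\to0$. ∎

We now give the exact region for two classes with noisy receivers. In both, a function $G$ of $X$ can also be computed from $Y_2$, and hence from $Y_1$.

- **Class A.** The eavesdropper is simplicial, and $K(z|x)$ depends on $x$ only through $G$. Put $\Lambda(p)=H(G)-J(p)$.
- **Class B.** The input is $X=(G,A)$ with $G$ binary. The outputs are $Y_j=(G,Y_j')$, where $A\to Y_1'\to Y_2'$ is any degraded broadcast channel. The eavesdropper sees $G$ flipped with probability $e(A)\le\frac12$, where $e_{\min}<\frac12$. Put
$$\omega(a)=\frac12+\frac{1/2-e(a)}{1-2e_{\min}},\qquad\Lambda(p)=E\log\frac1{\omega(A)}.$$

In Class B, the sharpened channel reproduces $G$ with probability $\omega(A)$.

**Theorem 5.** For Classes A and B, $\mathcal C_0$ is the closure of the set of nonnegative pairs satisfying

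$$\begin{aligned}R_2&\le I(U;Y_2|G)+\Lambda(p),\\R_1+R_2&\le I(U;Y_2|G)+I(X;Y_1|U,G)+\Lambda(p)\end{aligned}$$

for some distribution of $(U,X)$ with input marginal $p$.

The achievability rests on the following lemma, which we also use in Section V.

**Lemma 5.** Let the eavesdropper be simplicial, and suppose that $I(U;Y_2)>J(p)$. Then $\mathcal C_0$ contains

$$\big(I(X;Y_1|U),\ I(U;Y_2)-J(p)\big),$$

and every pair obtained from it by moving rate from receiver 2 to receiver 1. This also holds with finite input alphabets and Gaussian legitimate receivers.

*Proof.* Fix a small $\delta>0$, and put $M_0=\lceil e^{n(J(p)+2\delta)}\rceil$. Draw a constant-composition superposition code with clouds $u^n(w_2,k)$, $k\le M_0$, and satellites $x^n(w_1,w_2,k)$. Its expected error probability vanishes if

$$R_1<I(X;Y_1|U),\qquad R_2+J(p)+2\delta<I(U;Y_2).$$

If $I(X;Y_1|U)=0$, use one satellite per cloud. Let $\mu_w$ be the distribution of the codeword when $k$ is uniform.

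By (3), there is a distribution $Q$ such that, for large $n$, every word $x^n$ of the code's type satisfies

$$K^{*n}(z^n|x^n)\le e^{n(J(p)+\delta)}Q^n(z^n).$$

For fixed $w$, the $M_0$ codewords are independent and uniform on the type class. Let $\bar\nu$ be the output distribution of one such word. By Lemma 4 and a union bound, with probability tending to one,

$$\nu_w(z^n)\le(1+1/n)\bar\nu(z^n)+n^3e^{-n\delta}Q^n(z^n)\qquad\text{for all }w,z^n.$$

Some code is therefore reliable and has $L\to1$. Lemma 3 makes its leakage zero and adds at most $1-1/L$ to the error probability. Rate can be moved because receiver 1 decodes the cloud. ∎

*Proof of Theorem 5.* In both classes,

$$0\le\Gamma_G(p)\le\Lambda(p).\tag{10}$$

In Class A, apply (3) with $G$ as the input and insert the maximizing $T$ into (2). In Class B, take $\tilde Z=G$ in (2).

*Achievability:* Suppose first that $I(U;Y_2|G)+\Lambda(p)>0$. In Class A, apply Lemma 5 with the cloud variable $(U,G)$, using $I(U,G;Y_2)=H(G)+I(U;Y_2|G)$.

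In Class B, first absorb the old $G$ into $U$, and replace the transmitted $G$ by an independent uniform bit. This decreases neither bound of the theorem. A uniform $Q$ in (3) gives $J(p)\le E\log2\omega(A)=H(G)-\Lambda(p)$. Lemma 5 then applies as before.

If $I(U;Y_2|G)+\Lambda(p)=0$, then $\Lambda(p)=0$. In both classes, the inputs of positive probability with a given value of $G$ then have identical rows of $K$. An ordinary code on the best such set gives receiver 1 at least $I(X;Y_1|G)\ge I(X;Y_1|U,G)$, without leakage.

*Converse:* Fano's inequality gives

$$\begin{aligned}nR_2&\le I(W_2;Y_2^n|G^n)+I(W;G^n)+o(n),\\n(R_1+R_2)&\le I(W_2;Y_2^n|G^n)+I(W_1;Y_1^n,Y_2^n|W_2,G^n)+I(W;G^n)+o(n).\end{aligned}$$

By (5) and (10), $I(W;G^n)\le n\Lambda(\bar p)$. Put $U_i=(W_2,G^n,Y_1^{i-1},Y_2^{i-1})$, so that $U_i\to X_i\to Y_{1i}\to Y_{2i}$. The chain rule yields

$$\begin{aligned}I(W_2;Y_2^n|G^n)&\le\sum_iI(U_i;Y_{2i}|G_i),\\I(W_1;Y_1^n,Y_2^n|W_2,G^n)&\le\sum_iI(X_i;Y_{1i}|U_i,G_i).\end{aligned}$$

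Including a uniform time index in $U$ completes the proof. ∎

## V. Gaussian BCCs

Let $Y_j=X+n_j$, where the Gaussian noises have variances $0<N_1\le N_2$. The eavesdropper's antenna receives $X+n_3$, with noise variance $N_3>0$. The power constraint is $E\|X^n\|^2\le nP$, averaged over the messages and the encoder's randomness. Define

$$\mathcal R(t)=\{(R_1,R_2)\ge0:\ N_1e^{2(R_1+R_2)}+(N_2-N_1)e^{2R_2}\le t\}.$$

Without an eavesdropper, the capacity region is $\mathcal R(P+N_2)$ [21].

Let $\Phi$ be the standard normal distribution function. For $x\ge0$, put $c(x)=-\log\Phi(x/\sqrt{N_3})$. Define $P^*$ by

$$\tfrac12\log(2\pi eP^*)=\min_{\lambda>0}\Big[\lambda P+\log\int_0^\infty e^{-\lambda x^2+c(x)}dx\Big].\tag{11}$$

**Theorem 6.**

(a) If $Z=X+n_3$, then $\mathcal C_0=\{(0,0)\}$.

(b) Let $Z=\operatorname{sign}(X+n_3)$, and fix $P$ and $N_3$. For every $0<\epsilon<1$, all sufficiently small $N_2$, and all $N_1\le N_2$,

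$$\mathcal R((1-\epsilon)P^*)\subseteq\mathcal C_0\subseteq\mathcal R((1+\epsilon)P^*).$$

**Remark 7.** Since $0\le c\le\log2$, we have $P/4\le P^*\le P$. The two extremes are approached as $N_3\to0$ and $N_3\to\infty$, respectively.

*Proof.* For (a), the Gaussian characteristic function has no zeros. Thus $P_{Z^n|W=w}$ determines $P_{X^n|W=w}$, and zero leakage makes $X^n$ independent of $W$.

For (b), note that $c$ is Lipschitz. The bracket in (11) diverges at both ends of $(0,\infty)$, so it has a minimizer $\lambda$.

*Achievability:* Let $U$ and $X$ take finitely many values, with $EX^2<P$. Add inputs $\pm a$, where $a>\max|X|$. They are the anchors of the resulting finite channel. As $a\to\infty$, its sharpened matrix tends to $K$ on the original inputs. A uniform $Q$ in (3) therefore bounds $J(p)$, in this limit, by $\log2-Ec(|X|)$.

For fixed $a$, anchor words are sent with vanishing probability, so they add vanishing power. Lemma 5 thus gives the rates

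$$R_1=I(X;Y_1|U),\qquad R_2=I(U;Y_2)-\log2+Ec(|X|),\tag{12}$$

whenever the second is positive. These rates extend to $X=U+X'$ with independent continuous summands and $EX^2<P$. To see this, quantize the summands and use lower semicontinuity of mutual information.

Let $X_0$ have density proportional to $e^{-\lambda x^2+c(|x|)}$ on $\mathbb R$. Stationarity in (11) gives $EX_0^2=P$, and hence

$$h(X_0)-\log2+Ec(|X_0|)=\tfrac12\log(2\pi eP^*),$$

where $h$ now denotes differential entropy.

Put $t=(1-\epsilon/2)P^*$. Take $U=\sqrt{1-2s_0/P}\,X_0$ and $X'\sim\mathcal N(0,s)$, with $0\le s\le s_0$. We have $h(Y_2)\ge h(U)$. If $s_0$ is small enough and $s_0+N_2<t$, then (12) achieves

$$R_1=\tfrac12\log\Big(1+\frac s{N_1}\Big),\qquad R_2=\tfrac12\log\frac t{s+N_2}$$

for every $s\le s_0$. The choice of $s_0$ does not depend on $N_1$ or $N_2$.

These are the boundary points of $\mathcal R(t)$ with $R_2\ge\frac12\log\frac t{s_0+N_2}$. For smaller $R_2$, start at $s=s_0$ and move rate to receiver 1. The sum rate is

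$$\tfrac12\log\frac{t(s_0+N_1)}{N_1(s_0+N_2)}\ge\tfrac12\log\frac{(1-\epsilon)P^*}{N_1}$$

when $N_2$ is small. This covers the rest of $\mathcal R((1-\epsilon)P^*)$.

*Converse:* Inequality (4) holds for real inputs by the same proof. Take $\tilde Z_i=\operatorname{sign}X_i$, with $\operatorname{sign}0=1$, and let $X$ have the time-averaged input distribution. Then

$$I(W;\tilde Z^n)\le nEc(|X|).$$

Following Bergmans [21], define $s\ge0$ by

$$h(Y_1^n|W_2,\tilde Z^n)=\tfrac n2\log2\pi e(s+N_1).$$

The conditional entropy power inequality gives

$$h(Y_2^n|W_2,\tilde Z^n)\ge\tfrac n2\log2\pi e(s+N_2).$$

Multiplying each $Y_{2i}$ by $\tilde Z_i$ shows that $h(Y_2^n|\tilde Z^n)\le nh(Y)$, where $Y=|X|+n_2$.

Define $t'$ by $\frac12\log(2\pi et')=h(Y)+Ec(|X|)$. Apply Fano's inequality as in the proof of Theorem 5, with $\tilde Z^n$ in place of $G^n$. Up to terms that vanish with $n$,

$$R_2\le\tfrac12\log\frac{t'}{s+N_2},\qquad R_1+R_2\le\tfrac12\log\frac{t'(s+N_1)}{N_1(s+N_2)}.$$

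Together these inequalities imply $(R_1,R_2)\in\mathcal R(t')$.

It remains to bound $t'$. Write $y_+$ and $y_-$ for the positive and negative parts of $y$. Bound $h(Y)$ by its cross entropy with the density proportional to

$$\exp\big(-\lambda y_+^2+c(y_+)-y_-^2/\sqrt{N_2}\big).$$

The normalizing constant exceeds the integral in (11) by $\sqrt\pi N_2^{1/4}$. Moreover,

$$EY_+^2\le P+N_2,\qquad EY_-^2\le N_2,\qquad E|c(Y_+)-c(|X|)|=O(\sqrt{N_2}).$$

Therefore $\log t'\le\log P^*+O(N_2^{1/4})$, uniformly over all codes. ∎

## VI. Conclusion

We studied the broadcast model of [4] under exact independence between the messages and the eavesdropper's observation. Against a simplicial eavesdropper, we determined the region for deterministic receivers and for two classes of noisy degraded receivers. We also found the limiting region for low-noise Gaussian receivers and a sign-quantizing eavesdropper. For arbitrary finite channels, we obtained a linear programming upper bound on each rate and, when the receivers are degraded, an inner bound based on Tverberg's theorem.

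We have not determined the region for general noisy receivers. We also do not know whether $C_0=\log\vartheta$ for every deterministic receiver when the eavesdropper is not simplicial.
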